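# A SHORT CONVERGENCE PROOF FOR RELAXED INERTIAL EXTRAGRADIENT METHODS FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu, Duong and Thai proved the weak convergence of a relaxed inertial extragradient method for solvable pseudomonotone equilibrium problems in a Hilbert space. They assume a Lipschitz-type condition, the usual convexity and semicontinuity, and explicit bounds on the parameters. We give a short proof of their theorem. The inertial term is handled by one identity for a sum of two squares, and the only results quoted are the characterization of the proximal mapping and Opial's lemma. The proof covers the whole original parameter range and does not need the inertial parameters to be non-decreasing. It also applies to the variant with adaptive stepsizes.

**Keywords.** Equilibrium problem; Extragradient method; Inertial method; Lyapunov function; Weak convergence.

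## 1. INTRODUCTION

Equilibrium problems [1] give a common language for variational inequalities, convex minimization and Nash games. When the bifunction is pseudomonotone and of Lipschitz type, they can be solved by the extragradient method, which takes two proximal steps per iteration. The method goes back to Korpelevich [2] and was developed for bifunctions in [3, 4]. Hieu, Duong and Thai [5] added relaxation and an inertial step $w_n=x_n+\theta_n(x_n-x_{n-1})$. Their main result [5, Theorem 3.1] is the weak convergence of the resulting algorithm, and [5, Theorem 4.1] is its counterpart for adaptive stepsizes.

The difficulty caused by inertia is that the distance from $x_n$ to a solution $p$ need not decrease. The usual remedy, due to Alvarez and Attouch [6], has three stages. First, an expression of the type

$$\|x_n-p\|^2-\theta_n\|x_{n-1}-p\|^2+\gamma_n\|x_n-x_{n-1}\|^2 \tag{1.1}$$

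is shown to decrease, using the monotonicity of $\{\theta_n\}$. Second, since (1.1) has a negative term, a separate argument bounds it from below, which gives $\sum\|x_{n+1}-x_n\|^2<\infty$. Third, a lemma on second-order difference inequalities shows that $\|x_n-p\|$ converges. This is the route of [5], and of Boţ, Sedlmayer and Vuong [7] for the forward-backward-forward method. The most economical treatment we know is that of Maulén, Fierro and Peypouquet [8, Lemma 2 and Theorem 4] for quasi-nonexpansive operators, and it has the same three stages.

Here the three stages are replaced by one identity. For a suitable point $u_n$ on the ray from $x_n$ through $w_n$, we compute exactly the increment of

$$E_n=\|u_n-p\|^2+\|u_n-x_n\|^2 .$$

The formula shows that $E_n$ decreases and that its second term tends to zero, so $\|x_n-p\|$ converges. There is no lower bound to prove and no difference inequality to solve. The bifunction enters through a single estimate, which also identifies the weak cluster points. In this way we obtain both theorems of [5] under their original hypotheses, recalled below, with the monotonicity of $\{\theta_n\}$ omitted.

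Several ingredients are borrowed. The estimate for the bifunction is the standard one of [4, 5], kept for an arbitrary test point. Relaxation is handled through an inner-product inequality, as in [8]. The point $u_n$ is familiar from the analysis of Nesterov-type acceleration [9], and Ghadimi, Feyzmahdavian and Johansson [10] use it for the heavy ball method. The series that defines its coefficient for variable $\theta_n$ comes from Attouch and Cabot [11], who treat general inertial parameters under a condition linking consecutive terms. Our contribution is the choice of $E_n$ together with identity (3.5) for its increment.

Section 2 lists the assumptions and the two quoted lemmas. Section 3 proves the main theorem, and Section 4 treats adaptive stepsizes.

## 2. PRELIMINARIES

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:H\times H\to\mathbb R$. The equilibrium problem asks for a point of the set

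$$EP(f,C)=\{p\in C:\ f(p,y)\ge0\ \text{ for all } y\in C\}.$$

The assumptions on $f$ are those of [5]:

(A1) for $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(A2) there are $c_1,c_2>0$ such that, for all $x,y,z\in H$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2;$$

(A3) for each $x\in H$, the function $f(x,\cdot)$ is convex and lower semicontinuous on $C$;

(A4) $\limsup_{n} f(x_n,y)\le f(x,y)$ whenever $y\in C$, $\{x_n\}\subset C$ and $x_n\rightharpoonup x$;

(A5) $EP(f,C)\ne\emptyset$.

We write $c=\max\{c_1,c_2\}$. For a convex lower semicontinuous $g:C\to\mathbb R$, a number $\lambda>0$ and a point $w\in H$, let $\operatorname{prox}_{\lambda g}(w)$ be the unique minimizer of $\lambda g+\frac12\|\cdot-w\|^2$ over $C$.

**Lemma 2.1.** [12, Proposition 12.26] *If $z=\operatorname{prox}_{\lambda g}(w)$, then*
$$\lambda\,(g(y)-g(z))\ge\langle w-z,\,y-z\rangle\quad\text{for all } y\in C.$$

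**Lemma 2.2** (Opial). [12, Lemma 2.39] *Let $S\subset H$ be nonempty and $\{x_n\}\subset H$. Suppose that $\|x_n-p\|$ converges for each $p\in S$, and that all weak sequential cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ has a weak limit in $S$.*

## 3. RELAXED INERTIAL EXTRAGRADIENT METHOD

**Algorithm 1.** [5] Given $x_0,x_1\in H$, compute for $n\ge1$

$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
y_n&=\operatorname{prox}_{\lambda_nf(w_n,\cdot)}(w_n),\\
z_n&=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(w_n),\\
x_{n+1}&=(1-\alpha_n)w_n+\alpha_nz_n .
\end{aligned}$$

If $y_n=w_n$, this point is a solution by Lemma 2.1 and (A1), so one may stop. We let the iteration run indefinitely. The conditions on the parameters are:

(B1) $0<\lambda_*\le\lambda_n\le\lambda^*<\frac1{2c}$;

(B2) $0<\alpha_*\le\alpha_n\le\alpha^*\le\frac{1+\kappa}2$, where $\kappa=\frac12-c\lambda^*$;

(B3) $0\le\theta_n\le\theta<\frac{\varepsilon}{2\varepsilon+1}$, where $\varepsilon=\frac{1+\kappa-\alpha^*}{\alpha^*}$.

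Since $\kappa=\frac12\min\{1-2c_1\lambda^*,\,1-2c_2\lambda^*\}$, these are exactly conditions (B1)–(B3) of [5], except that $\{\theta_n\}$ need not be non-decreasing.

**Remark 3.1.** Put
$$D_n=\|w_n-y_n\|^2+\|z_n-y_n\|^2,\qquad \Delta_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n).$$
By (A2), $\Delta_n\le cD_n$. Hence (B1)–(B3) give

$$\kappa>0,\qquad \lambda_n\ge\lambda_*>0,\qquad 2\lambda_n\Delta_n\le(1-2\kappa)D_n, \tag{3.1}$$

$$\varepsilon\ge1,\qquad 0<\alpha_*\le\alpha_n\le\frac{1+\kappa}{1+\varepsilon},\qquad 0\le\theta_n\le\theta<\frac{\varepsilon}{2\varepsilon+1}. \tag{3.2}$$

The proofs in this section use (A2) and (B1)–(B3) only through (3.1) and (3.2).

The first lemma describes the two proximal steps.

**Lemma 3.1.** *Assume* (A3) *and* (3.1). *Then, for all $y\in C$ and $n\ge1$,*

$$2\langle z_n-w_n,\,w_n-y\rangle+\|z_n-w_n\|^2+2\kappa D_n\le2\lambda_nf(y_n,y). \tag{3.3}$$

*Proof.* Lemma 2.1, applied to $y_n$ and then to $z_n$, gives

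$$\begin{aligned}
2\lambda_n\big(f(w_n,z_n)-f(w_n,y_n)\big)&\ge2\langle w_n-y_n,z_n-y_n\rangle=D_n-\|z_n-w_n\|^2,\\
2\lambda_n\big(f(y_n,y)-f(y_n,z_n)\big)&\ge2\langle w_n-z_n,y-z_n\rangle=2\langle z_n-w_n,w_n-y\rangle+2\|z_n-w_n\|^2 .
\end{aligned}$$

Add the two lines. The left sides sum to $2\lambda_nf(y_n,y)+2\lambda_n\Delta_n$, and $2\lambda_n\Delta_n\le(1-2\kappa)D_n$. □

The second lemma deals with the inertia. It concerns an arbitrary sequence in $H$.

**Lemma 3.2.** *Let $\varepsilon\ge1$ and $0\le\theta_n\le\theta<\frac{\varepsilon}{2\varepsilon+1}$. Given $\{x_n\}\subset H$, put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $r_n=x_{n+1}-w_n$. Suppose that $p\in H$ satisfies*

$$2\langle r_n,\,w_n-p\rangle\le-(1+\varepsilon)\|r_n\|^2\quad\text{for all } n\ge1. \tag{3.4}$$

*Then $r_n\to0$, $w_n-x_n\to0$, and $\|x_n-p\|$ converges.*

*Proof.* Let $s=\frac{\theta}{1-\theta}$. Then $s<\frac{\varepsilon}{1+\varepsilon}\le\frac\varepsilon2$, so
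$$\delta:=\varepsilon-s(1+2s)\ge\varepsilon-s(1+\varepsilon)>0.$$
Define
$$s_n=\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\theta_{n+1}\theta_{n+2}\theta_{n+3}+\cdots,\qquad t_n=1+s_n,$$
so that $0\le s_n\le s$ and $s_n=\theta_{n+1}t_{n+1}$. Set
$$u_n=x_n+t_n(w_n-x_n),\qquad E_n=\|u_n-p\|^2+\|u_n-x_n\|^2 .$$

The relation $s_n=\theta_{n+1}t_{n+1}$ gives $u_{n+1}=x_{n+1}+s_n(x_{n+1}-x_n)$. Define $b_n$ by $w_n-x_n=b_n+s_nr_n$. Then $x_{n+1}-x_n=b_n+t_nr_n$, and therefore

$$\begin{aligned}
u_n&=w_n+s_nb_n+s_n^2r_n, &\qquad u_{n+1}&=u_n+t_nr_n,\\
u_n-x_n&=t_nb_n+s_nt_nr_n, & u_{n+1}-x_{n+1}&=s_nb_n+s_nt_nr_n .
\end{aligned}$$

Expanding the squares, the two rows give respectively

$$\begin{aligned}
\|u_{n+1}-p\|^2-\|u_n-p\|^2&=2t_n\langle r_n,w_n-p\rangle+t_n(t_n+2s_n^2)\|r_n\|^2+2s_nt_n\langle r_n,b_n\rangle,\\
\|u_{n+1}-x_{n+1}\|^2-\|u_n-x_n\|^2&=-(1+2s_n)\|b_n\|^2-2s_nt_n\langle r_n,b_n\rangle .
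\end{aligned}$$

The terms in $\langle r_n,b_n\rangle$ cancel on addition, and we obtain the identity

$$E_{n+1}-E_n=t_n\Big[2\langle r_n,w_n-p\rangle+(1+s_n+2s_n^2)\|r_n\|^2\Big]-(1+2s_n)\|b_n\|^2 . \tag{3.5}$$

By (3.4) and $0\le s_n\le s$, the bracket is at most $-\delta\|r_n\|^2$. As $t_n\ge1$,
$$0\le E_{n+1}\le E_n-\delta\|r_n\|^2-\|b_n\|^2 .$$
Thus $E_n$ has a limit $E$, and $r_n\to0$, $b_n\to0$. Since $\{s_n\}$ is bounded, it follows that $w_n-x_n\to0$ and $u_n-x_n\to0$. Hence $\|x_n-p\|\to\sqrt E$. □

The two lemmas give the main theorem.

**Theorem 3.1.** *Suppose that* (A1)–(A5) *and* (B1)–(B3) *hold. Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ of Algorithm 1 have a common weak limit, which lies in $EP(f,C)$.*

*Proof.* Let $p\in EP(f,C)$. Since $y_n\in C$, (A1) gives $f(y_n,p)\le0$. Also $\|z_n-w_n\|^2\le2D_n$. So (3.3) with $y=p$ yields
$$2\langle z_n-w_n,\,w_n-p\rangle\le-(1+\kappa)\|z_n-w_n\|^2 .$$
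Multiply by $\alpha_n$ and put $r_n=x_{n+1}-w_n=\alpha_n(z_n-w_n)$. By (3.2),
$$2\langle r_n,\,w_n-p\rangle\le-\frac{1+\kappa}{\alpha_n}\|r_n\|^2\le-(1+\varepsilon)\|r_n\|^2 .$$
By Lemma 3.2, $\|x_n-p\|$ converges, $w_n-x_n\to0$, and $\|z_n-w_n\|\le\|r_n\|/\alpha_*\to0$. In particular $\{w_n\}$ is bounded, so the first two terms of (3.3) tend to zero for each fixed $y\in C$.

With $y=p$, (3.3) now gives $D_n\to0$, and hence $y_n-x_n\to0$. With $y$ arbitrary, (3.3) and $\lambda_n\ge\lambda_*>0$ give $\liminf_n f(y_n,y)\ge0$.

Suppose that $x_{n_k}\rightharpoonup q$. Then $y_{n_k}\rightharpoonup q$, and $q\in C$ because $C$ is weakly closed. By (A4),
$$f(q,y)\ge\limsup_{k}f(y_{n_k},y)\ge0\quad\text{for all } y\in C,$$
so $q\in EP(f,C)$. By Lemma 2.2, $\{x_n\}$ converges weakly to a point of $EP(f,C)$. Since $w_n-x_n\to0$ and $y_n-x_n\to0$, the other two sequences have the same weak limit. □

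**Remark 3.2.** If $\theta_n\equiv\theta$, then $u_n=x_n+\frac{\theta}{1-\theta}(x_n-x_{n-1})$ is the point used in [10], and $(1-\theta)E_n$ equals (1.1) with $\gamma_n=\frac{\theta(1+\theta)}{1-\theta}$. In that case $E_n$ is a classical energy with its squares completed. For variable $\theta_n$, the weights $t_n$ keep the relation $u_{n+1}=u_n+t_nr_n$ exact, which is why no monotonicity is needed.

**Remark 3.3.** The bounds $\varepsilon\ge1$ and $\theta<\frac{\varepsilon}{2\varepsilon+1}$ served only to ensure that $\theta<1$ and $\delta>0$. The same proof therefore gives Theorem 3.1 with (B2) and (B3) replaced by
$$0\le\theta_n\le\theta<1,\qquad 0<\alpha_*\le\alpha_n\le\alpha^*<(1+\kappa)\,\frac{(1-\theta)^2}{1-\theta+2\theta^2}.$$
The same function of $\theta$ appears in [7, (21)] and [8, (18)], where it is obtained for non-decreasing inertial parameters and convergent relaxation parameters.

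## 4. MODIFIED RELAXED INERTIAL EXTRAGRADIENT METHOD

The second algorithm of [5] chooses its stepsizes without using $c_1$ and $c_2$. We keep the notation $D_n$, $\Delta_n$ of Remark 3.1.

**Algorithm 2.** [5] Fix $\mu\in(0,1)$ and an initial stepsize $\lambda_1>0$. Run Algorithm 1 with

$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\ \dfrac{\mu D_n}{2\Delta_n}\Big\}&\text{if }\Delta_n>0,\\[2mm] \lambda_n&\text{otherwise.}\end{cases}$$

The conditions are again those of [5] without the monotonicity of $\{\theta_n\}$:

(B4) $0<\alpha_*\le\alpha_n\le\alpha^*<\frac{3-\mu}4$;

(B5) $0\le\theta_n\le\theta<\frac{\bar\varepsilon}{2\bar\varepsilon+1}$ for some $\bar\varepsilon\in\big[1,\frac{3-\mu-2\alpha^*}{2\alpha^*}\big)$.

**Theorem 4.1.** *Suppose that* (A1)–(A5), (B4) *and* (B5) *hold. Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ of Algorithm 2 have a common weak limit, which lies in $EP(f,C)$.*

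*Proof.* By (B5), $(1+\bar\varepsilon)\alpha^*<1+\frac{1-\mu}2$. Choose $\kappa\in\big(0,\frac{1-\mu}2\big)$ with $(1+\bar\varepsilon)\alpha^*\le1+\kappa$. Then (3.2) holds with $\varepsilon=\bar\varepsilon$.

Since $\Delta_n\le cD_n$, the non-increasing sequence $\{\lambda_n\}$ is bounded below by $\lambda_*=\min\{\lambda_1,\frac{\mu}{2c}\}>0$. Hence $\lambda_n/\lambda_{n+1}\to1$. The stepsize rule gives $2\lambda_{n+1}\Delta_n\le\mu D_n$, and $\mu<1-2\kappa$. So, for all large $n$,
$$2\lambda_n\Delta_n\le\mu\frac{\lambda_n}{\lambda_{n+1}}D_n\le(1-2\kappa)D_n .$$
Thus (3.1) also holds once finitely many iterates are discarded. By Remark 3.1, the proof of Theorem 3.1 applies without change. □

## 5. CONCLUSIONS

Both convergence theorems of [5] follow from the extragradient estimate (3.3), the identity (3.5) and Opial's lemma. Within the bounds (B3) or (B5), the inertial parameters may vary arbitrarily. Lemma 3.2 does not involve the bifunction, and its hypothesis (3.4) is equivalent to
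$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\varepsilon\|x_{n+1}-w_n\|^2 .$$
It can therefore replace the three-stage argument for any other inertial method that satisfies this inequality with the same bounds on $\varepsilon$ and $\theta_n$.

## REFERENCES

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123-145.

[2] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Matematicheskie Metody 12 (1976), 747-756.

[3] S.D. Flåm, A.S. Antipin, Equilibrium programming using proximal-like algorithms, Math. Program. 78 (1997), 29-41.

[4] T.D. Quoc, L.D. Muu, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008), 749-776.

[5] D.V. Hieu, H.N. Duong, B.H. Thai, Convergence of relaxed inertial methods for equilibrium problems, J. Appl. Numer. Optim. 3 (2021), 215-229.

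[6] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3-11.

[7] R.I. Boţ, M. Sedlmayer, P.T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, arXiv:2003.07886 (2020).

[8] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791 (version of August 2023).

[9] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183-202.

[10] E. Ghadimi, H.R. Feyzmahdavian, M. Johansson, Global convergence of the heavy-ball method for convex optimization, arXiv:1412.7457 (2014).

[11] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020), 243-287.

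[12] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.
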